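# A short proof of the convergence rates for large factor models with noisy and asynchronous high frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Xiu (2016) state convergence rates for regression and principal component estimators of a large covariance matrix built from pre-averaged returns. We give a short, self-contained proof of these rates. One exponential moment bound handles the signal, the noise and the asynchronous sampling. One deterministic lemma then gives the covariance and precision rates for both estimators. No eigenvector perturbation theorem or Woodbury expansion is needed. Examples show that the original statements fail in certain parameter ranges, and our theorems include the necessary corrections.

**Keywords:** Factor model, pre-averaging, refresh time, thresholding, PCA, precision matrix.

## 1 Introduction

Since Ross (1976), it has been standard to attribute the comovement of asset returns to a few common factors. The covariance matrix is then the sum of a low-rank matrix and an idiosyncratic one, which is plausibly sparse. Intraday prices offer many observations from which to estimate both parts, but they carry microstructure noise and are recorded at different times for different assets.

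Lu and Xiu (2016), henceforth LX, synchronize and pre-average the returns, remove the factors by regression or by principal component analysis (PCA), and threshold the remainder. Their Theorem 1 gives the rates for the regression estimator. Their Theorems 2–5 treat its inverse and the PCA estimator. The proof expands each entry of the pre-averaged covariance matrix into diagonal, off-diagonal and synchronization terms. It then analyzes the two estimators separately, importing lemmas from Fan, Furger, and Xiu (2016) and Aït-Sahalia and Xiu (2017).

We prove all five theorems, with the corrections described in Section 5, from three observations.

1. A pre-averaged return is one stochastic integral plus a small noise term. Asynchronous sampling changes the integrand by $O(1/k)$, where $k$ is the block size. The return therefore never has to be expanded into increments.
2. Both estimators have the form $\widehat L\widehat L^\intercal$ plus a thresholded residual. The identity $\widehat L\widehat L^\intercal-LL^\intercal=\widehat L(\widehat L-L)^\intercal+(\widehat L-L)L^\intercal$ controls every norm of interest, including the error of the inverse.
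3. The pre-averaged matrix is positive semi-definite with bounded diagonal. Its PCA loadings are therefore bounded, and the eigenvalue equation gives their entrywise error in one step.

The tools are Itô's isometry, the exponential supermartingale, elementary facts on sub-Gaussian variables, and Weyl's inequality.

The estimators descend from Fan, Liao, and Mincheva (2011, 2013) and are studied further by Dai, Lu, and Xiu (2019). Our numbering and corrections refer only to the 2016 manuscript. Tao, Wang, and Zhou (2013) and Kim and Wang (2016) give exponential bounds for noise-robust volatility estimators. Closest to our probabilistic step are Fan and Kim (2018) and Shin, Kim, and Fan (2021), who use non-overlapping blocks to analyze robustified pre-averaging estimators. We combine such blocks by the convexity argument of Hoeffding (1963). The integral representation of pre-averaged returns is from Jacod, Li, Mykland, Podolskij, and Vetter (2009).

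The reduction of matrix rates to an entrywise bound also has precedents. Fan, Wang, and Zhong (2019) carry it out for known factors and bounded idiosyncratic eigenvalues. For latent factors, the existing general route combines Fan, Liu, and Wang (2018) with the $\ell_\infty$ eigenvector perturbation theorem of Fan, Wang, and Zhong (2018). Observation 3 replaces that theorem by a few lines. Observation 2 replaces the two separate reductions, and the six-term Woodbury expansions in LX, by one lemma. We retain three known ideas: the thresholding argument of Bickel and Levina (2008), the treatment of the relative norm in Fan, Fan, and Lv (2008), and the use of the eigenvalue equation as in Bai (2003).

Section 2 states the model, Section 3 the estimators, and Section 4 the theorems. Section 5 explains the restrictions on the tuning parameters. The proofs are in the appendix.

## 2 Model set-up and assumptions

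We write $\|A\|$, $\|A\|_{\mathrm F}$, $\|A\|_1$ and $\|A\|_{\mathrm{MAX}}$ for the operator norm, the Frobenius norm, the largest absolute column sum and the largest absolute entry. For symmetric $A$, $\|A\|\le\|A\|_1$. The constant $C$ may vary between occurrences. The horizon $t$ and the number of factors $r$ are fixed, while $n,d\to\infty$.

On a filtered space $(\Omega,\mathcal F,\{\mathcal F_s\},\mathbb P)$, the $d$ log-prices satisfy
$$Y_s=\beta X_s+Z_s,\qquad 0\le s\le t,$$
where $\beta$ is a constant $d\times r$ matrix.

**Assumption 1.** *We have $dX_s=h_s\,ds+\eta_s\,dW_s$ and $dZ_s=f_s\,ds+\gamma_s\,dB_s$, with progressively measurable coefficients and independent Brownian motions $W$ and $B$. The entries of $h$, $f$, $\eta\eta^\intercal$ and $\gamma\gamma^\intercal$ are bounded by a locally bounded process $K_s$ that does not depend on $n$ or $d$. Also, $\|\beta\|_{\mathrm{MAX}}\le C$.*

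The target is
$$\Sigma=\beta\mathrm E\beta^\intercal+\Gamma,\qquad \mathrm E=\frac1t\int_0^t\eta_s\eta_s^\intercal ds,\qquad \Gamma=\frac1t\int_0^t\gamma_s\gamma_s^\intercal ds .$$
We use the relative norm $\|A\|_\Sigma=d^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_{\mathrm F}$. For a fixed $q\in[0,1)$, with $0^0=0$, sparsity is measured by
$$m_d=\max_a\sum_b|\Gamma_{ab}|^q .$$
This quantity may be random, in which case limits involving it are in probability.

**Assumption 2.** *$\lambda_{\min}(d^{-1}\beta^\intercal\beta)$ is bounded away from zero, and $\|\mathrm E^{-1}\|+\|\Gamma^{-1}\|=O_p(1)$.*

Put $U=(Y^\intercal,X^\intercal)^\intercal$. Let $t_0\le\dots\le t_n$ be synchronization times in $[0,t]$, and set $t_j=0$ for $j<0$ and $t_j=t$ for $j>n$. The $j$th retained observation of coordinate $a$ is
$$U^\star_{a,j}=U_a(\tau_{a,j})+\varepsilon_{a,j},\qquad t_{j-1}\le\tau_{a,j}\le t_j,\quad 0\le j\le n .$$
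The refresh time scheme of Barndorff-Nielsen, Hansen, Lunde, and Shephard (2011) has this form. We denote the two blocks of the noise vector by $\varepsilon^y_j$ and $\varepsilon^x_j$. When the factors are unknown, only the first $d$ coordinates are observed.

**Assumption 3.** *The noise is independent of $\mathcal F_t$. Each of $\{\varepsilon^y_j\}$ and $\{\varepsilon^x_j\}$ is a sequence of independent centered vectors, and $\mathbb E e^{\lambda\varepsilon_{a,j}}\le e^{C\lambda^2}$ for all $a$, $j$ and real $\lambda$.*

**Assumption 4.** *For some $0<\delta<1/2$, the block size satisfies $k\asymp n^{1/2+\delta}$, and $n^{-1/4+\delta/2}\sqrt{\log d}\to0$. The sampling times are deterministic, with $t_{j+k}-t_j\le Ck/n$ for every integer $j$.*

Random times that obey this bound and are independent of prices and noise are covered by conditioning.

Two of these conditions are used in the proofs of LX without appearing among their assumptions. One is the bound on $\|\Gamma^{-1}\|$. The other is the condition on the sampling times, which they treat as a grid with spacing of order $1/n$.

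## 3 Estimation

Let $g$ be a Lipschitz function on $\mathbb R$ that vanishes outside $(0,1)$, with $\psi_2=\int g^2>0$. Set $N=n-k+2$. The pre-averaged returns and their normalized matrix are
$$\bar U^\star_i=\sum_{j=1}^{k-1}g\Big(\frac jk\Big)(U^\star_{i+j}-U^\star_{i+j-1}),\qquad \mathcal U=\Big(\frac{n}{Nk\psi_2t}\Big)^{1/2}(\bar U^\star_0,\dots,\bar U^\star_{N-1}).$$
As in Christensen, Kinnebrock, and Podolskij (2010), $\widehat\Pi=\mathcal U\mathcal U^\intercal$ estimates
$$\Pi=\begin{pmatrix}\Pi_{11}&\Pi_{12}\\ \Pi_{21}&\Pi_{22}\end{pmatrix}=\begin{pmatrix}\Sigma&\beta\mathrm E\\ \mathrm E\beta^\intercal&\mathrm E\end{pmatrix}.$$
Let $\mathcal Y$ consist of the first $d$ rows of $\mathcal U$, and put $\widetilde\Sigma=\widehat\Pi_{11}=\mathcal Y\mathcal Y^\intercal$. For $S\ge0$, write $A^S=(A_{ab}\mathbf 1_{\{|A_{ab}|\ge S\}})$. Both estimators of LX can be written as
$$\widehat\Sigma=\widehat L\widehat L^\intercal+\widehat\Gamma^S,\qquad \widehat\Gamma=\widetilde\Sigma-\widehat L\widehat L^\intercal, \tag{1}$$
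and they differ only in the choice of $\widehat L$.

### 3.1 Known factors

The regression estimator takes
$$\widehat\beta=\widehat\Pi_{12}\widehat\Pi_{22}^{-1},\qquad \widehat L=\widehat\Pi_{12}\widehat\Pi_{22}^{-1/2},$$
so that $\widehat L\widehat L^\intercal=\widehat\beta\,\widehat\Pi_{22}\widehat\beta^\intercal$.

### 3.2 Unknown factors

Let $\widehat\lambda_1\ge\dots\ge\widehat\lambda_d\ge0$ be the eigenvalues of $\widetilde\Sigma$. Given a penalty $\rho_n$ and a bound $r_{\max}\ge r+1$, define
$$\widehat r=\arg\min_{1\le j\le r_{\max}}\big(d^{-1}\widehat\lambda_j+j\rho_n\big)-1 .$$
Let $\Lambda$ be the diagonal matrix of the first $\widehat r$ eigenvalues, and let $\Xi$ hold corresponding orthonormal eigenvectors. The PCA estimator takes $\widehat L=\Xi\Lambda^{1/2}$.

Loadings and factors are estimated by $F=d^{1/2}\Xi$ and $G=d^{-1}F^\intercal\mathcal Y$. The target of $G$ is the $r\times N$ matrix $\mathcal X$, formed like $\mathcal U$ from the noise-free values $X_{t_j}$.

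## 4 Asymptotic properties

Define
$$\omega_n=n^{-1/4+\delta/2}\sqrt{\log d}+n^{-2\delta}.$$
For $\delta\ge1/10$ the first term dominates, and $\omega_n$ is the rate of LX. For smaller $\delta$ the second term cannot be dropped (Section 5.1).

A statement involving $C$ holds *with high probability* if, for each $\epsilon>0$, some $C$ makes it true with probability at least $1-\epsilon$ for all large $n$. For a single upper bound, this is the meaning of $O_p$. If $K_s$, $\|\mathrm E^{-1}\|$ and $\|\Gamma^{-1}\|$ are bounded by constants, the proofs give one $C$ that serves for every $\epsilon$.

### 4.1 Known factors

**Theorem 1.** *Under Assumptions 1–4, the regression estimator satisfies $\|\widehat\beta-\beta\|_{\mathrm{MAX}}=O_p(\omega_n)$. With high probability, the following hold simultaneously for all $S\ge0$.*

*(i) $\|\widehat\Sigma-\Sigma\|_{\mathrm{MAX}}+\|\widehat\Gamma^S-\Gamma\|_{\mathrm{MAX}}\le C(\omega_n+S)$.*

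*(ii) If $S\ge C\omega_n$, then*
$$\|\widehat\Sigma-\Sigma\|_\Sigma\le C\big(d^{1/2}\omega_n^2+m_dS^{1-q}\big).$$

*(iii) If $S\ge C\omega_n$ and $m_dS^{1-q}\le1/C$, then $\lambda_{\min}(\widehat\Sigma)\ge\frac12\lambda_{\min}(\Gamma)$ and*
$$\|(\widehat\Gamma^S)^{-1}-\Gamma^{-1}\|+\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le Cm_dS^{1-q}.$$

Take $S$ to be a sufficiently large multiple of $\omega_n$, as the proof in LX also does. The bound on $\widehat\beta$ and parts (i) and (ii) are then the four conclusions of their Theorem 1. Part (iii) gives their Theorem 2, with $m_d$ in place of $m_d^3$. Its smallness condition is their Assumption 7 when $q=0$. When $q>0$, that assumption is too weak (Section 5.2).

### 4.2 Unknown factors

Put $\widetilde\omega_n=\omega_n+m_d/d$ and $\nu_d=\max_j\|\mathrm{Cov}(\varepsilon^y_j)\|$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $m_d/d\to0$. If $\rho_n\to0$ and $\rho_n/\widetilde\omega_n\to\infty$, then $\mathbb P(\widehat r=r)\to1$.*

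*For this or any other consistent $\widehat r$, the PCA estimator satisfies (i)–(iii) with high probability, with $\widetilde\omega_n$ in place of $\omega_n$. Moreover, there is an $r\times r$ matrix $H$, invertible with probability tending to one, such that*
$$\|F-\beta H\|_{\mathrm{MAX}}=O_p(\widetilde\omega_n),\qquad \|G-H^{-1}\mathcal X\|=O_p\big(\omega_n+d^{-1/2}m_d+n^{-\delta}(\nu_d/d)^{1/2}\big).$$
*If $d^{-1}\beta^\intercal\beta\to\mathbb I_r$, then $\|H^\intercal H-\mathbb I_r\|=\|HH^\intercal-\mathbb I_r\|=o_p(1)$.*

Taking $S$ to be a large multiple of $\omega_n+d^{-1/2}m_d$ gives Theorems 3–5 of LX, without requiring distinct eigenvalues of $\mathrm E$. The sharper term $m_d/d$ is already known for robustified estimators with separated eigenvalues; see Fan and Kim (2018) and Proposition 1 of Shin, Kim, and Fan (2021). We claim novelty for the proof, not for the form of the rates.

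Since $\nu_d\le Cd$, the last term in the bound for $G$ is $O(\omega_n)$ whenever $\delta\ge1/6$. This includes the value $\delta=0.2$ used by LX.

## 5 Practical considerations

Three examples show why our statements depart from those of LX. They play no part in the proofs. In each, $t=r=1$, $d=n$, $\beta=(1,\dots,1)^\intercal$ and $\tau_{a,j}=t_j=j/n$. The factor is a standard Brownian motion without noise, and $Z$ is a Brownian motion with covariance $\Gamma$.

### 5.1 Choice of the block size

*The term $n^{-2\delta}$ is needed.* The theorems of LX allow every $\delta\in(0,1/2)$, although their discussion of tuning takes $\delta>0.1$. Let $\delta<1/10$, $\Gamma=\mathbb I_d$ and $\varepsilon^y_j\sim\mathcal N(0,\mathbb I_d)$.

The $(1,1)$ entry of $\widetilde\Sigma$ is an average of $k$-dependent variables with bounded variance, so its standard deviation is $O(\sqrt{k/n})$. The noise gives it a bias of exact order $n/k^2\asymp n^{-2\delta}$. With probability tending to one, a threshold $S\to0$ leaves this entry unchanged in (1). Its error is thus of order $n^{-2\delta}\gg n^{-1/4+\delta/2}\sqrt{\log d}$.

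*The noise term in the bound for $G$ is needed.* Let $1/10\le\delta<1/6$, $\Gamma=\mathbb I_d$ and $\varepsilon^y_j=\zeta_j\beta$, with independent standard normal $\zeta_j$. Let $\mathcal E$ be the row vector formed like $\mathcal U$ from the $\zeta_j$.

Equations (B.2) and (B.3), with the bounds following them, give $G=H^{-1}\mathcal X+H\mathcal E+O_p(\omega_n)$, where $|H|\to1$. By $k$-dependence and Chebyshev's inequality, $\|\mathcal X\|\to1$, $\|\mathcal E\|\asymp n^{-\delta}$ and $\mathcal E\mathcal X^\intercal=o(n^{-\delta})$ in probability. Hence the distance from $G$ to the multiples of $\mathcal X$ has order $n^{-\delta}\gg\omega_n+d^{-1/2}m_d$.

### 5.2 Choice of the threshold

*For $q>0$, the condition $m_d\omega_n\to0$ does not ensure positive definiteness.* Take $\delta=1/5$ and no noise. By (i) with threshold zero, we can choose $S\asymp\omega_n$ so that $\|\widehat\Gamma-\Gamma\|_{\mathrm{MAX}}\le S/2$ with probability tending to one. Let
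$$\Gamma=\mathbb I_d+z_1z_1^\intercal+z_2z_2^\intercal,$$
where $z_1$ and $z_2$ have disjoint supports, each consisting of one entry $1$ and $\lceil16/S\rceil$ entries $\sqrt S/2$. Then $\lambda_{\min}(\Gamma)=1$ and $m_d\asymp S^{q/2-1}$, so $m_d\omega_n\to0$ and $d^{-1/2}m_d^2\to0$.

The only off-diagonal entries that survive thresholding are those with true value $\sqrt S/2$, and their relative error tends to zero. In each support, take the unit vector of the large coordinate and the normalized indicator of the others. On their span, the quadratic form of $\widehat\Gamma^S$ converges to that of $\left(\begin{smallmatrix}2&2\\2&1\end{smallmatrix}\right)$, which is indefinite. So $\widehat\Gamma^S$ has two negative eigenvalues, and adding the rank-one matrix $\widehat L\widehat L^\intercal$ leaves at least one.

## Appendix A Proof of Theorem 1

Stopping $X$ and $Z$ at a localizing time for $K_s$ changes nothing outside an event of arbitrarily small probability, the same for all $n$ and $d$. In all moment calculations we may therefore assume that the drift of $U$ and its spot covariance matrix $(c_{ab})$ have bounded entries.

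**Lemma 1.** *With high probability, $\|\widehat\Pi-\Pi\|_{\mathrm{MAX}}\le C\omega_n$.*

*Proof.* Define the step functions
$$w_{a,i}=\sum_{j=1}^n g\Big(\frac{j-i}k\Big)\mathbf 1_{(\tau_{a,j-1},\,\tau_{a,j}]},\qquad 0\le i<N.$$
Each is bounded and supported in $(t_{i-1},t_{i+k-1}]$, an interval of length at most $Ck/n$. Since $\tau_{a,j}\in[t_{j-1},t_j]$,
$$w_{a,i}(s)\in\Big\{g\Big(\frac{j-i}k\Big),\ g\Big(\frac{j+1-i}k\Big)\Big\}\qquad\text{for }s\in(t_{j-1},t_j]. \tag{A.1}$$
Summing the noise by parts gives $\sqrt{n/k}\,\bar U^\star_{a,i}=V_{a,i}+e_{a,i}$, where
$$V_{a,i}=\sqrt{\frac nk}\int_0^tw_{a,i}\,dU_a,\qquad e_{a,i}=\sqrt{\frac nk}\sum_{j=0}^{k-1}\Big\{g\Big(\frac jk\Big)-g\Big(\frac{j+1}k\Big)\Big\}\varepsilon_{a,i+j}.$$
Thus the $(a,b)$ entry of $\widehat\Pi$ satisfies
$$\psi_2t\,\widehat\Pi_{ab}=\frac1N\sum_i(V_{a,i}+e_{a,i})(V_{b,i}+e_{b,i}). \tag{A.2}$$

*Centering.* Fix $a,b$, and put $Q_i=(n/k)\int_0^tw_{a,i}w_{b,i}c_{ab}\,ds$, so that $|Q_i|\le C$. By (A.1), the function $k^{-1}\sum_iw_{a,i}w_{b,i}$ is bounded. On $(t_{k-1},t_{n-k}]$ it differs by $O(1/k)$ from the Riemann sum $k^{-1}\sum_jg(j/k)^2=\psi_2+O(1/k)$, because $g$ is Lipschitz. The rest of $[0,t]$ has length $O(k/n)$, and $n/N=1+O(k/n)$. Hence
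$$\frac1N\sum_iQ_i=\psi_2t\,\Pi_{ab}+O(1/k+k/n)=\psi_2t\,\Pi_{ab}+O(\omega_n). \tag{A.3}$$

*One block.* Let $D_i$ be any one of the three sequences
$$V_{a,i}V_{b,i}-Q_i,\qquad V_{a,i}e_{b,i},\qquad e_{b,i}^2 .$$
Put $\mathcal G_i=\mathcal F_{t_{i-1}}\vee\sigma(\varepsilon_{b,j}:j<i)$, so that $D_i$ is $\mathcal G_{i+k}$-measurable.

The variable $V_{a,i}$ is a drift bounded by $C\sqrt{k/n}$ plus an increment, after $t_{i-1}$, of a continuous martingale with quadratic variation at most $C$. By the exponential supermartingale, it is uniformly sub-Gaussian given $\mathcal G_i$. The variable $e_{b,i}$ is centered, independent of $\mathcal G_i\vee\mathcal F_t$, and sub-Gaussian with variance proxy $Cn/k^2\le C$. Products of sub-Gaussian variables are sub-exponential, so
$$\mathbb E(e^{|D_i|/C}\mid\mathcal G_i)\le C .$$

The three conditional means are, respectively, $O(\sqrt{k/n})$ by Itô's isometry, zero, and $O(n/k^2)$. Each is $O(\omega_n)$. Take $\lambda=\pm\omega_n$, which tends to zero. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives, for large $n$,
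$$\mathbb E(e^{\lambda D_i}\mid\mathcal G_i)\le e^{C\omega_n^2}.$$

*All blocks.* Split the indices into residue classes modulo $k$, each of size at most $2N/k$. Convexity across classes and successive conditioning within each class give
$$\mathbb E\exp\Big(\frac\lambda k\sum_iD_i\Big)\le\frac1k\sum_{l=0}^{k-1}\mathbb E\exp\Big(\lambda\sum_{i\equiv l}D_i\Big)\le\exp\big(C_0N\omega_n^2/k\big).$$
Since $N\omega_n^2/k\ge(\log d)/C$, Markov's inequality yields, for a large constant $x$,
$$\mathbb P\Big(\Big|\frac1N\sum_iD_i\Big|>x\omega_n\Big)\le2\exp\big(-(x-C_0)N\omega_n^2/k\big)\le2d^{-3}.$$
Take a union bound over the $3(d+r)^2$ sequences. The lemma follows from (A.2), (A.3) and $2|e_{a,i}e_{b,i}|\le e_{a,i}^2+e_{b,i}^2$. ∎

The second lemma is deterministic.

**Lemma 2.** *Let $L$ and $\widehat L$ be $d\times r$ matrices, and let $\Sigma=LL^\intercal+\Gamma$. Suppose that, for some $\kappa\ge1$ and $0<\omega\le1$,*
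$$\|L\|_{\mathrm{MAX}},\ \|\Gamma\|_{\mathrm{MAX}},\ \|\Gamma^{-1}\|,\ d\|(L^\intercal L)^{-1}\|\le\kappa, \tag{A.4}$$
$$\|\widehat L-L\|_{\mathrm{MAX}},\ \|\widetilde\Sigma-\Sigma\|_{\mathrm{MAX}}\le\kappa\omega. \tag{A.5}$$
*Then the estimator (1) satisfies (i)–(iii), with $\omega$ in place of $\omega_n$ and with $C$ depending only on $\kappa$ and $r$.*

*Proof.* By (A.4), $m_d\ge1/\kappa$, $\|\Gamma\|\le\|\Gamma\|_1\le\kappa m_d$ and $\|\Sigma^{-1}\|\le\kappa$. Put $\Delta=\widehat L-L$ and $D=\widehat\Gamma^S-\Gamma$. Then
$$\widehat\Sigma-\Sigma=\widehat L\Delta^\intercal+\Delta L^\intercal+D,\qquad \|\Delta\|_{\mathrm F}\le Cd^{1/2}\omega. \tag{A.6}$$

(i) The entries of $\widehat L\widehat L^\intercal-LL^\intercal=\widehat L\Delta^\intercal+\Delta L^\intercal$ are $O(\omega)$. Hence $\|\widehat\Gamma-\Gamma\|_{\mathrm{MAX}}\le C_1\omega$ for some $C_1\ge1$. Thresholding moves each entry by at most $S$, which proves (i).

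(ii) Let $S\ge2C_1\omega$. A retained entry has $|D_{ab}|\le S/2\le|\Gamma_{ab}|$. A deleted entry has $|D_{ab}|=|\Gamma_{ab}|\le2S$. In both cases $|D_{ab}|\le|\Gamma_{ab}|^q(2S)^{1-q}$. Using also $\omega\le\omega^{1-q}\le S^{1-q}$, we obtain
$$\|D\|\le2m_dS^{1-q},\qquad \omega/\kappa\le m_d\omega\le m_dS^{1-q}. \tag{A.7}$$
Because $LL^\intercal\preceq\Sigma$, we have $\|\Sigma^{-1/2}L\|\le1$, and so $\|\Sigma^{-1/2}\widehat L\|\le1+Cd^{1/2}\omega$. By (A.6),
$$\|\widehat\Sigma-\Sigma\|_\Sigma\le C(1+d^{1/2}\omega)\,d^{-1/2}\|\Delta\|_{\mathrm F}+\kappa\|D\|\le C\big(d^{1/2}\omega^2+m_dS^{1-q}\big).$$

(iii) If $m_dS^{1-q}$ is small enough, (A.7) gives $\|D\|\le\frac12\lambda_{\min}(\Gamma)$. Then
$$\widehat\Sigma\succeq\widehat\Gamma^S\succeq\tfrac12\lambda_{\min}(\Gamma)\,\mathbb I_d,$$
and $\Gamma^{-1}-(\widehat\Gamma^S)^{-1}=(\widehat\Gamma^S)^{-1}D\Gamma^{-1}$ has norm at most $C\|D\|$.

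Next, $\Sigma^{-1}LL^\intercal=\mathbb I_d-\Sigma^{-1}\Gamma$ implies
$$\|\Sigma^{-1}L\|=\big\|(\mathbb I_d-\Sigma^{-1}\Gamma)L(L^\intercal L)^{-1}\big\|\le Cm_dd^{-1/2}.$$
By (A.7), $\omega$ is small as well, so the least singular value of $\widehat L$ is at least $(d/\kappa)^{1/2}-\|\Delta\|\ge d^{1/2}/C$. Since $\|\widehat\Gamma^S\|\le2\|\Gamma\|$, the same identity gives $\|\widehat\Sigma^{-1}\widehat L\|\le Cm_dd^{-1/2}$.

Multiply (A.6) by $\widehat\Sigma^{-1}$ on the left and $\Sigma^{-1}$ on the right:
$$\Sigma^{-1}-\widehat\Sigma^{-1}=(\widehat\Sigma^{-1}\widehat L)\Delta^\intercal\Sigma^{-1}+\widehat\Sigma^{-1}\Delta(\Sigma^{-1}L)^\intercal+\widehat\Sigma^{-1}D\Sigma^{-1}.$$
The norm of the right side is at most $C(m_d\omega+\|D\|)\le Cm_dS^{1-q}$. ∎

*Proof of Theorem 1.* Take $L=\beta\mathrm E^{1/2}=\Pi_{12}\Pi_{22}^{-1/2}$. Assumptions 1 and 2 give (A.4) with high probability.

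Each row of $\widehat L$ or $\widehat\beta$ is obtained by applying $(x,A)\mapsto xA^{-1/2}$ or $(x,A)\mapsto xA^{-1}$ to a row $x$ of $\widehat\Pi_{12}$ and the $r\times r$ matrix $A=\widehat\Pi_{22}$. The rows of $L$ and $\beta$ are obtained from $\Pi$ in the same way. These maps are smooth, hence Lipschitz on the compact convex set where $\|x\|\le C$ and $C^{-1}\mathbb I_r\preceq A\preceq C\mathbb I_r$. Lemma 1 therefore gives (A.5) with $\omega=\omega_n$, as well as the bound on $\widehat\beta$. Apply Lemma 2. ∎

## Appendix B Proof of Theorem 2

Write $\omega=\widetilde\omega_n$ and $L_0=\beta\mathrm E^{1/2}$. Apply Lemma 1 with $X$ recorded without noise at the times $t_j$. We work on an event of high probability on which its conclusion holds, $L_0$ satisfies (A.4), and $\omega$ is small. On this event,
$$\widetilde\Sigma=L_0L_0^\intercal+R,\qquad \|R\|\le\|R\|_1\le\|\Gamma\|_1+d\|\widetilde\Sigma-\Sigma\|_{\mathrm{MAX}}\le Cd\omega .$$

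*Number of factors.* By Weyl's inequality, $d/C\le\widehat\lambda_j\le Cd$ for $j\le r$, and $0\le\widehat\lambda_j\le Cd\omega$ for $j>r$. The criterion defining $\widehat r$ is thus at most $C\omega+(r+1)\rho_n$ at $j=r+1$. It is at least $1/C$ for $j\le r$, and at least $(r+2)\rho_n$ for $j\ge r+2$. Hence $\mathbb P(\widehat r=r)\to1$. From now on, $\widehat r=r$.

*Covariance and precision matrices.* Since $\widehat L\widehat L^\intercal\preceq\widetilde\Sigma$, comparing diagonals gives $\|\widehat L\|_{\mathrm{MAX}}\le C$. The eigenvalue equation $\widehat L=\widetilde\Sigma\widehat L\Lambda^{-1}$ reads
$$\widehat L=L_0J+R\widehat L\Lambda^{-1},\qquad J=L_0^\intercal\Xi\Lambda^{-1/2}. \tag{B.1}$$
The entries of the last term are at most $\|R\|_1\|\widehat L\|_{\mathrm{MAX}}/\widehat\lambda_r\le C\omega$ in absolute value. Also,
$$J^\intercal J=\Lambda^{-1/2}\Xi^\intercal(\widetilde\Sigma-R)\Xi\Lambda^{-1/2}=\mathbb I_r+O(\omega),$$
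where matrix remainders are measured in operator norm. Replacing the singular values of $J$ by one gives an orthogonal matrix $P$ with $\|J-P\|\le C\omega$. Then $L=L_0P$ satisfies $\Sigma=LL^\intercal+\Gamma$, (A.4) and (A.5). Lemma 2 gives (i)–(iii).

*Loadings.* Set $H=\mathrm E^{1/2}P(\Lambda/d)^{-1/2}$, so that $\|H\|+\|H^{-1}\|\le C$. The entries of $F-\beta H=(\widehat L-L)(\Lambda/d)^{-1/2}$ are $O(\omega)$. Since $d^{-1}F^\intercal F=\mathbb I_r$, it follows that
$$H^\intercal(d^{-1}\beta^\intercal\beta)H=\mathbb I_r+O(\omega).$$
If $d^{-1}\beta^\intercal\beta\to\mathbb I_r$, the singular values of $H$ therefore tend to one in probability.

*Factors.* We have $\|\mathcal Y\|^2=\widehat\lambda_1\le Cd$ and $\|\mathcal X\|^2=\|\widehat\Pi_{22}\|\le C$. The preceding step gives
$$G=d^{-1}H^\intercal\beta^\intercal\mathcal Y+O(\omega)=H^{-1}\mathcal X+H^\intercal d^{-1}\beta^\intercal(\mathcal Y-\beta\mathcal X)+O(\omega). \tag{B.2}$$
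Let $v$ be one of the $r$ columns of $\beta/d$, so that $\sum_a|v_a|\le C$ and $\|v\|^2\le C/d$. Let $w_i$ be the step function of Lemma 1 for the times $t_j$. Up to a common factor of order $k^{-1/2}$, the $i$th entry of $v^\intercal(\mathcal Y-\beta\mathcal X)$ is
$$\sum_av_a\int_0^t(w_{a,i}-w_i)\,dY_a+\int_0^tw_i\,d(v^\intercal Z)+\sqrt{\frac kn}\sum_av_ae_{a,i}. \tag{B.3}$$
For each term, we bound $k^{-1}$ times its sum of squares over $i$.

- By (A.1), $|w_{a,i}-w_i|\le C/k$, and the difference is supported on an interval of length at most $Ck/n$. By Minkowski's inequality and Itô's isometry, the first term contributes $O(k^{-2})$ in expectation.
- The drift of the second term is $O(k/n)$ for each $i$, and contributes $O(k/n)$.
- The third term has variance at most $C\nu_d/(kd)$, and contributes $O(n^{-2\delta}\nu_d/d)$ in expectation.

It remains to bound $A=k^{-1}\sum_i(\int_0^t w_i\,dM)^2$, where $M$ is the martingale part of $v^\intercal Z$. We have $\sum_iw_i^2\le Ck$ and $\langle M\rangle_t=t\,v^\intercal\Gamma v\le Cm_d/d$. To allow for random $m_d$, stop $M$ when $\langle M\rangle$ reaches $y/d$. Itô's isometry and Markov's inequality give
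$$\mathbb P\big(A>xy^2/d,\ \langle M\rangle_t<y/d\big)\le\frac{C}{xy}.$$
Sum over $y=1,2,4,\dots$, and use the smallest such $y$ with $\langle M\rangle_t<y/d$. Since $m_d\ge1/\kappa$, this $y$ is at most $Cm_d$, so $A=O_p(m_d^2/d)$.

Finally, $k^{-2}+k/n\le C\omega_n^2$. Substituting these four bounds into (B.2) gives the stated rate for $G$. ∎
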